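# Darling–Erdős Laws for Upper L-Statistics of Every Order in High-Dimensional Mean Change-Point Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An upper $L$-statistic for a high-dimensional mean change adds the $k$ largest of $p$ squared studentized CUSUM coordinates and scans this sum over the candidate splits. Its null limit is known when $k$ is fixed or proportional to $p$. We prove a Gumbel limit for the standardized scan along every sequence of orders $1\le k\le p$, with one explicit normalization. Gumbel limits are also obtained for variance-weighted scans. Finitely many of these scans, with separated orders, are mutually asymptotically independent, so Cauchy combinations of any fixed number of standardized scans have asymptotically exact size. No nonlattice condition is used. For orders below the trimming length by logarithmic factors, no mixing condition is used either, and the dimension may grow exponentially in a power of the sample size.

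**Keywords:** capacity; Cauchy combination; change point; Darling–Erdős theorem; intermediate order statistics; $L$-statistic.

## 1 Introduction

Long vectors of measurements are routinely screened for structural breaks, for instance in copy-number analysis and process control. Given $X_1,\ldots,X_n\in\mathbb R^p$, we ask whether their mean shifts once, at an unknown time and in an unknown number of coordinates.

Null theory is best developed for the two extreme ways of pooling coordinates. Extending Darling and Erdős (1956), Chan, Horváth and Hušková (2013) obtained Gumbel limits for sums of squared CUSUMs. Jirak (2015) treated the largest coordinate. The two types are asymptotically independent (Wang and Feng, 2023), also under temporal dependence (Wang et al., 2026).

Optimal detection depends on the sparsity of the change and calls for rules between these extremes (Enikeeva and Harchaoui, 2019; Liu, Gao and Samworth, 2021). Such rules have been calibrated by resampling (Liu et al., 2020) or by tail approximations (Siegmund, Yakir and Zhang, 2011). On the probabilistic side, Csörgő, Haeusler and Mason (1991) studied sums of extreme values without a scan, and Dębicki et al. (2015) studied order statistics of a fixed number of stationary processes. Ma, Feng and Wang (2024) analyzed top-$k$ sums for mean testing.

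The closest work is Yan, Zhuang and Feng (2026), hereafter YZF. They derive the null laws of top-$k$ scans for fixed $k$ (their Theorem 2.1) and for $k=\lceil qp\rceil$ with fixed $q\in(0,1)$ (Theorem 3.1). They also prove that one scan of each kind forms an asymptotically independent pair (Theorem 4.1). Orders with $k\to\infty$ and $k/p\to0$ are not covered, and their four-component test is assessed only by simulation. Their assumptions include exponential mixing across coordinates and a nonlattice condition, and they force $p=o(n^2)$.

This paper makes three contributions. First, we give one Gumbel law for the standardized scan of arbitrary order; under the assumptions of YZF it holds uniformly over $1\le k\le p$. Second, we prove mutual asymptotic independence for finitely many separated orders and across weightings. This validates the standardized four-component test of YZF. Third, for $k\log^6(np)$ at most of the order of the trimming length, the only cross-sectional conditions are a bounded largest eigenvalue and correlations bounded away from $\pm1$.

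The proof treats the scan as a hitting problem for a $p$-dimensional Ornstein–Uhlenbeck process. The hitting rate is found from matching capacity bounds, an approach borrowed from metastability theory (Bovier et al., 2004). The hinge linearization and the strong approximation of the innovations are used as in YZF.

Section 2 defines the statistics and gives their null laws. Section 3 concerns independence and combination, and Section 4 concludes. Proofs are in the appendix.

## 2 Statistics of arbitrary order

### 2.1 Problem formulation and statistics

The model is
$$X_{ij}=\mu_j+\delta_j\mathbf 1(i>\tau)+\varsigma_jZ_{ij},\qquad Z_i=A\xi_i,\qquad i\le n,\ j\le p,$$
where $\varsigma_j>0$ and the $p\times p$ matrix $A$ has rows of unit length. Put $R=AA^\top$. All results concern $H_0:\delta=0$.

For $1\le r<n$, let $v_r=(r/n)(1-r/n)$, $N_r=nv_r$, and
$$\widehat\varsigma_j^{\,2}=\frac1{2(n-1)}\sum_{i<n}(X_{i+1,j}-X_{ij})^2,\qquad \widehat Y_j(r)=\frac{\sum_{i\le r}(X_{ij}-\bar X_j)}{\widehat\varsigma_j\sqrt{N_r}}.$$
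Write $S_k(x)$ for the sum of the $k$ largest of $x_1^2,\ldots,x_p^2$. With an integer trimming length $\lambda_n$, the scans of YZF are
$$L_{k,1/2}=\max_{\lambda_n\le r\le n-\lambda_n}S_k\{\widehat Y(r)\},\qquad L_{k,0}=\max_{1\le r<n}v_rS_k\{\widehat Y(r)\}.$$
Put $T_n=2\log\{(n-\lambda_n)/\lambda_n\}$ and $\ell=\log(np)$. The order $k=k_n$ may depend on $n$, and we suppress it in the following notation.

Let $Z\sim N(0,1)$, $\bar F_0(x)=\mathbb P(Z^2>x)$, and $q=k/p$. Define $u$ by $\bar F_0(u)=q$, and set
$$a=\sqrt u,\qquad b=1+u\asymp\log(ep/k),\qquad g(x)=(x^2-u)_+.$$
Let $\Gamma(\rho)$ be the covariance of $g(Z_1)$ and $g(Z_2)$ for a standard normal pair with correlation $\rho$. The center, scale and local slope are
$$m=p\,\mathbb E\{Z^2\mathbf 1(Z^2>u)\}+2k\Big\{\sum_{i=k+1}^p\frac1i-\log\frac pk\Big\},$$
$$\sigma^2=\sum_{j,l}\Gamma(R_{jl}),\qquad \eta=\frac1{2\sigma^2}\sum_{j,l}R_{jl}\Gamma'(R_{jl}).$$
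The second term of $m$ lies in $[-2,0]$. The quantities $\sigma^2/p$ and $\eta$ are $\omega_{q,p}^2$ and $\eta_{q,p}$ of YZF, evaluated at $q=k/p$.

The reference law depends only on $(k,p)$. For independent unit exponential variables $D_i$, put
$$\Xi=\sum_{i=1}^p\omega_i(D_i-1),\qquad \omega_i=\min(1,k/i),\qquad \kappa=\sqrt{k(2-q)}.$$
Let $f$, $\bar F$ and $h=f/\bar F$ be the density, tail and hazard function of $\Xi/\kappa$.

With $\widehat V(r)=[S_k\{\widehat Y(r)\}-m]/\sigma$, we consider three types of scan $M$, each with an effective length $\Delta(z)$.

| Type | Orders | $M$ | $\Delta(z)$ |
|---|---|---|---|
| standardized | any $1\le k\le p$ | $(L_{k,1/2}-m)/\sigma$ | $T_n$ |
| centered | $k/p\to0$ | $\max_{1\le r<n}4v_r\widehat V(r)$ | $[4\pi/\{zh(z)\}]^{1/2}$ |
| uncentered | $k$ fixed | $(4L_{k,0}-m)/\sigma$ | $[4\pi/\{(z+m/\sigma)h(z)\}]^{1/2}$ |

The last two types are called *weighted*. Let $z_n$ be the largest root of
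$$\eta\,\Delta(z)\,h(z)^2\,\bar F(z)=1,\tag{2.1}$$
which exists for large $n$, and put $h_n=h(z_n)$.

### 2.2 Assumptions and first-order null distribution

**Assumption 2.1 (Innovations).** The $\xi_{il}$ are independent draws from a fixed law with mean zero, variance one and a finite exponential moment of $|\xi_{11}|$.

**Assumption 2.2 (Correlation).** For constants $C_R$ and $\bar\rho$, $\lambda_{\max}(R)\le C_R$ and $\max_{j\ne l}|R_{jl}|\le\bar\rho<1$.

**Assumption 2.3 (Growth).** As $n,p\to\infty$, $\lambda_n/n\to0$ and $\log T_n=o(\log p)$. In addition, one of the following holds.

1. $k\ell^6=O(\lambda_n)$.
2. $kb^7=o(\lambda_n^2)$, $\ell^{12}=O(\lambda_n)$, $\lambda_n\ell^2=O(n)$, and $|A_{jl}|\le Ce^{-c|j-l|}$ after a relabeling of the coordinates.

Let $\mathcal G$ have distribution function $\exp(-e^{-x})$.

**Theorem 2.1 (Null law for every order).** Under $H_0$ and Assumptions 2.1–2.3, each scan in the table satisfies
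$$h_n(M-z_n)\Rightarrow\mathcal G .$$

The next result relates this theorem to the known cases and gives closed forms.

**Proposition 2.2.**

(a) Assumptions 2.1–2.3 of YZF imply the assumptions above for every sequence $1\le k_n\le p$. Under their assumptions, the distribution functions of the standardized scans therefore converge uniformly over $1\le k\le p$.

In (b) and (c), assume the hypotheses of Theorem 2.1.

(b) Let $k$ be fixed and $p\bar F_0(b_p)=1$. Let $y(\Delta)$ be the largest root of $y^{k-1}e^{-y}\Delta\log p=\{(k-1)!\}^2$. Then
$$\frac{L_{k,1/2}-kb_p}2-y(T_n)\Rightarrow\mathcal G,\qquad \frac{4L_{k,0}-kb_p}2-y\Big(\sqrt{\frac{4\pi}{k\log p}}\Big)\Rightarrow\mathcal G.$$

(c) Put $x_n=\log(\eta T_n)$. If $k/x_n^3\to\infty$, then
$$\sqrt{2x_n}\,\frac{L_{k,1/2}-m}{\sigma}-2x_n-\tfrac12\log x_n+\tfrac12\log\pi\Rightarrow\mathcal G.$$

The limits in (b) are those underlying Theorem 2.1 of YZF; the constants appear in their appendix. Here they hold without mixing, and for $\log p=O(\lambda_n^{1/6})$. Part (c) contains the Gumbel limit in their Theorem 3.1 and extends it to all orders beyond $x_n^3$, including $k=p$. The remaining orders, $1\ll k\lesssim x_n^3$, are covered by (2.1).

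## 3 Asymptotic independence and combination

Call two orders *separated* if $\limsup\min(k,\tilde k)/\max(k,\tilde k)<1$. Distinct fixed orders are separated, and so are distinct proportional orders.

**Theorem 3.1 (Mutual asymptotic independence).** Take a fixed number of scans from the table, each satisfying the hypotheses of Theorem 2.1. Suppose that any two of the same type have separated orders. Then the variables $h_n(M-z_n)$ converge jointly to independent copies of $\mathcal G$.

This independence is produced by the scan. At a single split, top-$k$ sums of two fixed or two proportional orders remain dependent in the limit (Ma, Feng and Wang, 2024).

For the standardized scan, take estimates satisfying
$$\log(\eta T_n)\,|\widehat\sigma/\sigma-1|+|\widehat\eta/\eta-1|\to0\quad\text{in probability}.\tag{3.1}$$
With $\widehat M=(L_{k,1/2}-m)/\widehat\sigma$, define
$$P_k=1-\exp\{-T_n\widehat\eta\,f(\widehat M)^2/\bar F(\widehat M)\}$$
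if $\widehat M\ge1$, and $P_k=1$ otherwise.

**Corollary 3.2 (Size of Cauchy combinations).** Let $k_1,\ldots,k_J$, with $J$ fixed, be pairwise separated orders satisfying the hypotheses of Theorem 2.1 and (3.1). Then $P_{k_1},\ldots,P_{k_J}$ converge jointly to independent uniform variables. For fixed positive weights $w_i$ summing to one, $\sum_iw_i\tan\{\pi(1/2-P_{k_i})\}$ converges to the standard Cauchy law. If $k\le p^{1-\varepsilon}$ for a fixed $\varepsilon>0$, the values of $\sigma$ and $\eta$ at $R=I$ satisfy (3.1).

Thus the combination rule of Liu and Xie (2020) has asymptotically exact size at every fixed level, and orders up to $p^{1-\varepsilon}$ need no covariance estimation. For proportional orders, the estimators in Theorem 3.2 of YZF satisfy (3.1) under their assumptions.

In proving their Theorem 4.1, YZF show that each calibrated standardized $p$-value is within $o_{\mathbb P}(1)$ of the Gumbel tail function at the normalized scan. Theorem 3.1 therefore also gives the asymptotic validity of their four-component test CL0.5.

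## 4 Conclusion

Fixed, intermediate and proportional orders obey one Darling–Erdős law, and separated orders can be combined as if they were independent.

The weighted scan of proportional order has a non-Gumbel limit, found by YZF, and we add nothing to that case or to their test CL0. We also do not treat temporal dependence, a growing number of orders, or the estimation of $\sigma$ and $\eta$ when $k=p^{1-o(1)}$ and $k/p\to0$.

## Appendix

Section A.1 collects Gaussian moment bounds, and Section A.2 studies the reference law. Section A.3 approximates the top-$k$ sum at one or two times. Section A.4 computes hitting rates. Section A.5 passes from the Gaussian process to the data, and Section A.6 proves the main results.

## A Proofs

Positive constants $C,c$ may change between occurrences. All limits are proved along subsequences. We may thus assume that each order is fixed or divergent, and is either *small*, $k=p^{o(1)}$, or *large*, $k\ge p^c$. Tildes refer to a second order. The normal density and tail are $\varphi$ and $\bar\Phi$.

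Let $\zeta(s)$ be the stationary Ornstein–Uhlenbeck process in $\mathbb R^p$ with independent standard coordinates, correlation $e^{-|s|/2}$ and semigroup $P_t$. A function $\phi$ on $\mathbb R^p$ is identified with $\phi\{\zeta(0)\}$, and $\phi(s)$ means $\phi\{\zeta(s)\}$. Put
$$U=A\zeta,\qquad V=\frac{S_k(U)-m}{\sigma},\qquad Q=ku+\sum_jg(U_j),\qquad \mathcal E(\phi,\psi)=\tfrac12\mathbb E\langle\nabla\phi,\nabla\psi\rangle,$$
and $\mathcal E(\phi)=\mathcal E(\phi,\phi)$. The spectral gap is $1/2$, so
$$\|w\|_{-1}^2:=\sup_{\mathcal E(\phi)\le1}\operatorname{Cov}(w,\phi)^2=\int_0^\infty\operatorname{Cov}\{w(0),w(t)\}\,dt\le2\mathbb Ew^2.$$

Let $H$ be the inverse of $-\log\bar F_0$, so that $H(D_1)\sim\chi_1^2$. Mills' inequalities give
$$2H/(1+H)\le H'\le2.\tag{A.1}$$
For $v\ge1$ we have $p\le\sum_{j,l}R_{jl}^{2v}\le C_Rp$. Hermite expansion therefore gives, for even $\phi$,
$$p\operatorname{Var}\phi(Z)\le\operatorname{Var}\sum_j\phi(U_j)\le C_Rp\operatorname{Var}\phi(Z).\tag{A.2}$$

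For $x\in\mathbb R^p$, let $\mathcal N(y)=\#\{j:x_j^2>y\}$. For $0<\varrho\le1/4$, define $u_\pm$ by $\bar F_0(u_\pm)=\min\{1,q(1\mp2\varrho)\}$. If $|\mathcal N(y)-p\bar F_0(y)|<\varrho k$ for $y\in\{u_-,u,u_+\}$, then
$$0\le ku+\sum_jg(x_j)-S_k(x)\le Ck\varrho^2.\tag{A.3}$$
Indeed, the difference is nonnegative and at most $|\mathcal N(u)-k|\,|x_{[k]}^2-u|$, where $x_{[k]}^2$ is the $k$th largest square. This square lies in $[u_-,u_+]$, an interval of length at most $C\varrho$ by (A.1).

We also use Cramér's theorem in the form of Saulis and Statulevičius (1991, Lemma 2.3). If a standardized variable $X$ has cumulants of order $j\ge3$ bounded by $j!\,B^{2-j}$, then
$$\mathbb P(X>x)=\bar\Phi(x)\big[1+O\{(1+x^3)/B\}\big],\qquad0\le x\le cB^{1/3}.\tag{A.4}$$

### A.1 Gaussian moments

Let $Z_t$ denote one coordinate of $\zeta(t)$. The first lemma uses hypercontractivity in the manner of Talagrand (1994).

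**Lemma A.1.** Let $y\ge1$. If $\phi\in L^2$ is constant on $[-y,y]$, then
$$\operatorname{Cov}\{\phi(Z_0),\phi(Z_t)\}\le Ce^{-t/2-cy^2(t\wedge1)}\operatorname{Var}\phi(Z).$$
If $w$ is a function of $(\zeta_j\mathbf 1\{|\zeta_j|>y\})_{j\le p}$, then $\|w\|_{-1}\le Cy^{-1}\|w\|_2$.

*Proof.* Subtract the constant. Then $\mathbb E\phi^2\le2\operatorname{Var}\phi$ by Cauchy–Schwarz. With $\rho=e^{-t/2}$, hypercontractivity and Hölder's inequality give
$$\mathbb E\phi(Z_0)\phi(Z_t)\le\|\phi\|_{1+\rho}^2\le\|\phi\|_2^2\,\mathbb P(|Z|>y)^{(1-\rho)/(1+\rho)}.$$
This settles $t\le1$, and the spectral gap extends the bound to $t>1$.

Integration in $t$ gives the second claim in dimension one. In general, write $w-\mathbb Ew=\sum_jw_j$ as martingale differences in the coordinates. Each $w_j$ is centered in $\zeta_j$ and constant for $|\zeta_j|\le y$. Hence $|\mathbb Ew_j\phi|\le Cy^{-1}\|w_j\|_2\|\partial_j\phi\|_2$. Sum over $j$ and apply Cauchy–Schwarz. ∎

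**Lemma A.2.** Uniformly in $k$, $\sigma^2\asymp k$ and $\eta\asymp b$. The correlation of $Q(0)$ and $Q(t)$ is $\rho(t)=\sum_{v\ge1}\alpha_ve^{-vt}$, where $\alpha_v\ge0$, $\sum v\alpha_v=\eta$, and
$$\sum_vv\alpha_v(1-e^{-vt})\le Cb\sqrt{bt},\qquad\int_0^\infty\rho(t)\,dt\le C/b.\tag{A.5}$$
As $q\to0$, $\sigma$ and $\eta$ are within a factor $1+O(q^c)$ of their values at $R=I$. Moreover, $\sigma=2\kappa\{1+O(1/b)\}$ and $\eta\sim b/4$.

*Proof.* Since $g$ is even, $\Gamma(\rho)=\sum_{v\ge1}c_v\rho^{2v}$ with $c_v\ge0$. By (A.1), as $q\to0$,
$$\Gamma(1)=8q\{1+O(1/b)\},\qquad\Gamma'(1)=\mathbb Eg'(Z)^2\sim4qb.$$
By continuity, $\Gamma(1)\asymp q$ and $\Gamma'(1)\asymp qb$ on $(0,1]$. The orders of $\sigma^2$ and $\eta$ follow as in (A.2). Also,
$$\alpha_v=c_v\sigma^{-2}\sum_{j,l}R_{jl}^{2v}\le Cc_v/q.$$
The integral bound follows from Lemma A.1 if $a\ge1$, and from $\rho(t)\le e^{-t}$ otherwise.

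Since $\Gamma'(e^{-t/2})=\mathbb Eg'(Z_0)g'(Z_t)$, the sum in (A.5) is at most $Cq^{-1}\mathbb E\{g'(Z_0)-g'(Z_t)\}^2$. Write
$$g'(x)=2\operatorname{sgn}(x)(|x|-a)_++2a\operatorname{sgn}(x)\mathbf 1(|x|>a).$$
The first term has mean squared increment at most $4qt$. For the second, Rice's formula along the rotation from $Z_0$ to $Z_t$ gives $\mathbb P(Z_0\le a<Z_t)\le\sqrt t\,e^{-u/2}\le Cq\sqrt{bt}$. This proves (A.5) for $t\le1$; for $t>1$ it is trivial.

Finally, the off-diagonal parts of $\sigma^2$ and $2\eta\sigma^2$ are at most $Cp\,\Gamma\{(1+\bar\rho)/2\}$. By Lemma A.1 this is at most $Ckq^c$. ∎

### A.2 The reference law

In this section $z\to\infty$ is any sequence. Write $h=h(z)$, $\nu=\bar F(z)$, $\mathsf L=\log(1/\nu)$ and $\theta=h/\kappa$. Let $f_\Xi$ be the density of $\Xi$, which is log-concave, and let $\gamma_d$ be the Gamma$(d,1)$ density. For $d\le k$, put $G=\sum_{i=k-d+1}^kD_i$.

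**Lemma A.3.** For all real $x$, $\bar F(z+x/h)\le\nu e^{-x}$. Locally uniformly in $x$,
$$f(z+x/h)\sim f(z)e^{-x},\qquad\bar F(z+x/h)\sim\nu e^{-x}.$$
Moreover, $\theta\le1$, $c\le h\le C\sqrt{\mathsf L}$, and $hz\le C\mathsf L$. If $k\to\infty$, then $h\to\infty$. If $k$ is fixed, then $\theta\to1$, and $D_1+\cdots+D_k\to\infty$ in probability given $\Xi=\kappa z$.

*Proof.* The first bound is log-concavity of $\bar F$. Since $\Xi$ has a unit exponential summand, $\theta\le1$.

Let $k$ be fixed and put $B=k(\sum_{i>k}D_i/i-\log p)$. Then $\mathbb Ee^B=p^{-k}\binom pk\to1/k!$, and $\mathbb Ee^{tB}$ is bounded for $t$ near $1$. The variable $D_1+\cdots+D_k+B$ equals $\Xi$ up to a bounded constant. Its density at $y\to\infty$ is
$$\frac{e^{-y}\,\mathbb E\{e^B(y-B)_+^{k-1}\}}{(k-1)!}\sim\frac{y^{k-1}e^{-y}}{k!(k-1)!},\tag{A.6}$$
and the conditional law of $B$ is tight. This proves the claims for fixed $k$, except the bound on $hz$.

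Let $k\to\infty$ and $4\le d\le k$. Put $\beta(x)=1-(d-1)/x$. Then
$$\gamma_d'=-\beta\gamma_d,\qquad\gamma_d''=\{\beta^2-(1-\beta)^2/(d-1)\}\gamma_d.$$
Set $\theta_v=-f_\Xi'(v)/f_\Xi(v)$. Differentiating $f_\Xi(v)=\mathbb E\gamma_d(v-\Xi+G)$ twice gives $\theta_v=\mathbb E\{\beta(G)\mid\Xi=v\}<1$ and
$$(d-1)\frac{d\theta_v}{dv}+(d-2)\operatorname{Var}\{\beta(G)\mid\Xi=v\}=(1-\theta_v)^2.\tag{A.7}$$
Both terms on the left are nonnegative. Taking $d=k$, we see that $\vartheta=-f'/f$ is nondecreasing, with $\vartheta'\le3$ to the right of the mode.

If $\vartheta(z)\le K$ along a subsequence, then $f(x+1)\ge e^{-K}f(x)$ for $x\le z-1$. This contradicts the central limit theorem for $\Xi/\kappa$. Thus $\vartheta(z)\to\infty$, and $f\{z+x/\vartheta(z)\}/f(z)\to e^{-x}$ locally uniformly. The ratio is at most $e^{-x}$, so integration gives $h\sim\vartheta(z)$ and the tail relation. Integrating $\vartheta\vartheta'\le3\vartheta$ from the mode gives
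$$\vartheta(z)^2\le6\log\{\max f/f(z)\}\le C\mathsf L,$$
because $\max f\le\kappa\max\gamma_k\le C$ and $f(z)=h\nu$.

In both cases, Bernstein's inequality gives $z\le C(\sqrt{\mathsf L}+\mathsf L/\sqrt k)$. Since $h\le C\min(\sqrt{\mathsf L},\sqrt k)$, we get $hz\le C\mathsf L$. ∎

Define
$$\mathcal R(x)=\int_0^x\frac{\mathbb P(G\le y)^2}{\gamma_d(y)}\,dy+\int_x^\infty\frac{\mathbb P(G>y)^2}{\gamma_d(y)}\,dy.$$
From $\phi(x)-\mathbb E\phi(G)=\int\phi'(y)\{\mathbf 1(y<x)-\mathbb P(G>y)\}dy$ we obtain
$$|\phi(x)-\mathbb E\phi(G)|^2\le\mathcal R(x)\,\mathbb E\phi'(G)^2.\tag{A.8}$$

**Lemma A.4.** Fix $\varepsilon\in(0,1)$. Take $d=1$ if $k$ is fixed, and $d=\lceil\varepsilon k\rceil$ if $k\to\infty$. Then
$$\mathbb E\{\gamma_d(G)\mathcal R(G)\mid\Xi=\kappa z\}\le\frac{1+o(1)}\theta,\qquad\mathbb E\{\gamma_d(G)\mid\Xi=\kappa z\}=o\Big(\frac1{k\theta}\Big).$$

*Proof.* For $d=1$, direct integration gives $\gamma_1\mathcal R\le1$. The ratio $G/(D_1+\cdots+D_k)$ is independent of $\Xi$. Hence $G\to\infty$ conditionally by Lemma A.3, and both claims follow.

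Let $k\to\infty$, and let $x_0=d-1$ be the mode of $\gamma_d$. By log-concavity, $\mathbb P(G\le y)/\gamma_d(y)\le C\sqrt d$ for $y\le x_0$, and $\mathbb P(G>y)/\gamma_d(y)\le C\sqrt d$ for $y\ge x_0$. Hence $\mathcal R(x_0)\le C\sqrt d\,\mathbb E|G-x_0|\le Cd$. Also $|\mathcal R'|\le1/\gamma_d$, and log-concavity gives
$$\gamma_d(x)\Big|\int_{x_0}^x\frac{dy}{\gamma_d(y)}\Big|\le|x-x_0|\min\Big[1,\frac1{\log\{\gamma_d(x_0)/\gamma_d(x)\}}\Big]\le C\sqrt d.$$
The last step holds because the logarithm is at least $c\min\{(x-x_0)^2/d,|x-x_0|\}$. Thus $\gamma_d\mathcal R\le C\sqrt d$ and $\gamma_d\le C/\sqrt d$ everywhere.

Fix $\delta\in(0,1/4)$, and let $\beta(x_1)=(1-2\delta)\theta$. If $\beta(x)\ge(1-\delta)\theta$, then $x-x_1\ge\delta\theta(d-1)$, and $\gamma_d(x)\le\gamma_d(y)e^{-(1-2\delta)\theta(x-y)}$ for $y\in[x_1,x]$. For such $x$,
$$\gamma_d(x)\le Cd^{-1/2}e^{-cd\theta^2},\qquad\gamma_d(x)\mathcal R(x)\le C\sqrt d\,e^{-cd\theta^2}+\frac1{(1-2\delta)\theta}.$$
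By (A.7) and $\theta_{\kappa z}\sim\theta$, the conditional probability of $\beta(G)<(1-\delta)\theta$ is at most $C/(d\theta^2)$. Since $d\theta^2\asymp h^2\to\infty$, these bounds give both claims after letting $\delta\downarrow0$. ∎

### A.3 Approximations at one or two times

Each order is given a proxy $W$ for $V$.

For a small order, let $E_{[1]}\ge\cdots\ge E_{[p]}$ be the ordered values of $H^{-1}(U_j^2)$, and put $W=(\sum_{i\le k}E_{[i]}-\sum_i\omega_i)/\kappa$. When $A=I$, the spacings $D_i=i(E_{[i]}-E_{[i+1]})$, with $E_{[p+1]}=0$, are independent unit exponentials (Rényi, 1953), and $W=\Xi/\kappa$.

For a large order, put $W=P_{t_0}(Q-\mathbb EQ)/\sigma$ with $t_0=k^{-1/2}$. Since $\|(P_{t_0}g)''\|_\infty\le2+Ca/\sqrt{t_0}$, Lemma A.2 gives
$$\|\nabla^2W\|_{\rm op}\le C\sqrt b\,k^{-1/4}\le p^{-c},\qquad\Big\|W-\frac{Q-\mathbb EQ}\sigma\Big\|_2^2+\mathcal E\Big(W-\frac Q\sigma\Big)\le p^{-c}.\tag{A.9}$$

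Call a $C^2$ function *tame* if it and its first two derivatives are bounded by $p^{o(1)}$.

**Lemma A.5.** For tame functions, the following bounds hold uniformly in $t\ge0$.

(a) Let each of $X,\tilde X$ be the variable $V$ or $W$ of a small order. Replacing $A$ by $I$, with $m$ and $\sigma$ unchanged, alters $\mathbb E\Psi\{X(0),\tilde X(t)\}$ by at most $p^{-c}$.

(b) For large orders, $\mathbb E\Psi\{W(0),\tilde W(t)\}$ is within $p^{-c}$ of its value at a centered normal pair with the covariance of $(Q(0)/\sigma,\tilde Q(t)/\tilde\sigma)$.

(c) If $k$ is small and $\tilde k$ is large, then $|\operatorname{Cov}\{\Psi_1(V),\Psi_2(\tilde W)\}|\le p^{-c}$.

*Proof.* (a) Put $y_0^2=2(1-\varepsilon_0)\log p$. For every fixed $\varepsilon_0\in(0,1)$, (A.2) and Chebyshev's inequality give
$$\mathbb P\big(\#\{j:|U_j|>y_0+1\}\le k\big)\le p^{-c}.\tag{A.10}$$
A standard normal pair with correlation at most $|r|$ in modulus has both absolute values above $y_0$ with probability at most $\mathsf p(r)=4\exp\{-y_0^2/(1+|r|)\}$. We have $\sum|R_{jl}|\le Cp^{3/2}$, and at most $Cp$ entries exceed $1/5$ in modulus. For small enough $\varepsilon_0$, therefore,
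$$\sum_{j\ne l}|R_{jl}|\,\mathsf p(R_{jl})\le Cp^{3/2-5(1-\varepsilon_0)/3}+Cp^{1-2(1-\varepsilon_0)/(1+\bar\rho)}\le p^{-c_1}.\tag{A.11}$$

Both $V$ and $W$ are affine in $\max_{|J|=k}\sum_{j\in J}\chi(U_j)$, where $\chi(x)$ is $x^2$ or $H^{-1}(x^2)$. Multiply $\chi$ by a smooth even cutoff that vanishes on $[-y_0,y_0]$ and equals one outside $[-y_0-1,y_0+1]$. By (A.10), this changes the expectation by at most $p^{-c}$. Next replace the maximum by
$$\beta^{-1}\log\sum_{|J|=k}\exp\Big\{\beta\sum_{j\in J}\chi(U_j)\Big\},\qquad\beta=p^{c_1/2},$$
which differs from it by at most $k(\log p)/\beta$.

Consider a mixed second derivative of the resulting test function in variables $x,x'$ with coordinate indices $j\ne l$. It is bounded by
$$\beta p^{o(1)}(1+x^2)(1+x'^2)\mathbf 1(|x|\wedge|x'|>y_0).$$
The covariance matrices of $(U(0),U(t))$ in the two models differ only at such pairs, and by at most $|R_{jl}|$. Gaussian interpolation, truncation at $C\sqrt{\log p}$, and (A.11) bound the total change by $p^{-c_1/2+o(1)}$.

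(b) We use the second-order Poincaré inequality (Nourdin, Peccati and Reinert, 2009) in the following form. Let $F_1,F_2$ be centered $C^2$ functions of a standard normal vector with Hessian norms at most $B$, and let $N\sim N(0,K)$. Then
$$|\mathbb E\Psi(F)-\mathbb E\Psi(N)|\le C\|\nabla^2\Psi\|_\infty\Big(B\max_i\|\nabla F_i\|_2+\max_{i,j}|\mathbb EF_iF_j-K_{ij}|\Big).$$
Now apply (A.9) and $\mathcal E(W)\le\eta\le C\log p$.

(c) Use $\operatorname{Cov}(\phi,\psi)=\int_0^1\mathbb E\langle\nabla\phi(\zeta),\nabla\psi(\zeta_\rho)\rangle d\rho$, where $\zeta_\rho$ has correlation $\rho$ with $\zeta$. It bounds the covariance by
$$p^{o(1)}k\,\big\|\max_j|U_j|\big\|_2\,\big\|\max_j|(A\nabla\tilde W)_j|\big\|_2.$$
Each $(A\nabla\tilde W)_j$ is odd in $\zeta$ and $p^{-c}$-Lipschitz. Gaussian concentration bounds the last factor by $Cp^{-c}\sqrt{\log p}$. ∎

Call a level $z\to\infty$ *admissible* if $\mathsf L=o(\log p)$ and $\eta\le\nu^{-C}$. Put
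$$\Lambda=\eta h^2\nu.$$
For fixed $x$, the level $z+x/h$ is then admissible too, and its value of $\Lambda$ is asymptotic to $\Lambda e^{-x}$. A quantity is *negligible* if it is $O(\nu^K)$ for every $K$. Thus $p^{-c}$ is negligible, and multiplication by fixed powers of $h$, $\eta$ or $1/\nu$ preserves negligibility.

**Lemma A.6.** Let $z$ be admissible and fix $\varepsilon>0$.

(a) $\mathbb P(h|V-W|>\varepsilon)$ is negligible.

(b) $\mathbb E\{|\nabla V|^2-2(1+\varepsilon)\eta\}_+$ is negligible.

(c) Uniformly in $y$ and up to negligible terms, $\mathbb P(V>y)$ and $\mathbb P(W>y)$ lie between $\bar F(y+\varepsilon/h)$ and $\bar F(y-\varepsilon/h)$.

(d) $\mathbb EV^2\le C\eta$. For a large order, $h\sim z$ and $\Lambda\sim\eta z\varphi(z)$.

*Proof.* Let $k$ be small. For (a), Lemma A.5(a) lets us take $A=I$. The top $k$ values are $E_{[k+1]}+D_i'$ with independent unit exponentials $D_i'$. With $H_0(x)=H(x)-2x$ and $e_0=\log(p/k)$, the definition of $m$ gives
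$$S_k(U)-m-2\Xi=\sum_{i\le k}H_0(E_{[k+1]}+D_i')-k\,\mathbb EH_0(e_0+D_1').$$
By (A.1), $H_0$ is $C/b$-Lipschitz on $[e_0/2,\infty)$. Put $y=K\mathsf L=o(b)$ and $B=\sqrt{ky}+y$. Outside an event of probability $C\nu^K$, Bernstein's inequality gives
$$|\Xi|+k|E_{[k+1]}-e_0|\le CB,\qquad\Big|\sum_{i\le k}\{H_0(e_0+D_i')-\mathbb EH_0(e_0+D_1')\}\Big|\le CB/b.$$
By Lemmas A.2 and A.3, $h|V-W|\le ChB/(b\sqrt k)\le C_K\mathsf L/b\to0$ there.

For (b), $|\nabla V|^2=4\sigma^{-2}U_J^\top R_{JJ}U_J$, where $J$ is the top-$k$ set. With probability $1-p^{-c}$, we have $\max_jU_j^2\le(2+\varepsilon)\log p$. By (A.10) and (A.11), with probability $1-p^{-c}$ the off-diagonal part of the quadratic form is at most $1$. Since $\sigma^2\sim8k$ and $2\eta\sim\log p$, the positive part in (b) vanishes on these events. On their complement use $|\nabla V|^2\le C\max_jU_j^2$ and Cauchy–Schwarz.

Let $k$ be large. By (A.2) and Chebyshev's inequality, (A.3) applies with $\varrho=k^{-2/5}$ outside probability $Ck^{-1/5}$. Together with (A.9) and $|m-\mathbb EQ|\le2$, this proves (a). Next,
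$$\mathbb E|\nabla V-\nabla Q/\sigma|^2\le Ck^{-1}\mathbb E\{|\mathcal N(u)-k|\max_jU_j^2\}\le p^{-c}.$$
By (A.9), $|\nabla W|$ is $p^{-c}$-Lipschitz and has $L^2$ norm $\sqrt{2\eta}+O(p^{-c})$. The Poincaré inequality gives $\||\nabla V|-\sqrt{2\eta}\|_2\le p^{-c}$, which implies (b).

Part (c) follows from (a) and Lemma A.5, applied to indicators smoothed on the scale $\varepsilon/h$. For large $k$ we also use the Berry–Esseen bound $\sup|\bar F-\bar\Phi|\le Ck^{-1/2}$. That bound and Lemma A.3 give $\bar\Phi(z+x/h)\sim\bar\Phi(z)e^{-x}$, so $h\sim z$. Finally, $\operatorname{Var}V\le2\mathcal E(V)\le C\eta$ by (b), and the median of $V$ is bounded by (c). ∎

### A.4 Hitting times

Let $\tau_B$ be the hitting time of an open set $B$ by $\zeta$. For $\alpha>0$, the function $\phi_\alpha(x)=\mathbb E_xe^{-\alpha\tau_B}$ minimizes $\mathcal E(\phi)+\alpha\mathbb E\phi^2$ among functions equal to one on $B$ (Fukushima, Oshima and Takeda, 2011, Sections 2.1 and 4.2). Its first-order condition in the direction $1-\phi_\alpha$ gives
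$$\alpha\,\mathbb Ee^{-\alpha\tau_B}=\min\{\mathcal E(\phi)+\alpha\mathbb E\phi^2:\phi=1\text{ on }B\}.\tag{A.12}$$
Taking $\alpha=1/t$ shows that, whenever $\psi=1$ on $B$,
$$\mathbb P(\tau_B\le t)\le e\{t\mathcal E(\psi)+\mathbb E\psi^2\}.\tag{A.13}$$

Say that a sequence of open sets $B$ has *rate* $\Lambda$ if, for every $\varepsilon>0$ and all large $n$, there are functions $\psi$ and $w$ with
$$0\le\psi\le1,\qquad\psi=1\text{ on }B,\qquad\mathbb E\psi\to0,\qquad\mathcal E(\psi)\le(1+\varepsilon)\Lambda,$$
$$w\ge0,\qquad w=0\text{ off }B,\qquad\mathbb Ew=1,\qquad\|w\|_{-1}^2\le(1+\varepsilon)/\Lambda.$$

**Lemma A.7.** (a) If $B$ has rate $\Lambda$ and $t\Lambda\to x\in[0,\infty)$, then $\mathbb P\{\tau_B>t\mid\zeta(0)\}\to e^{-x}$ in $L^2$.

(b) Let $B_1,\ldots,B_J$ have rates $\Lambda_i$, and put $\Lambda=\sum\Lambda_i$. Suppose that, for each $\varepsilon$, their functions satisfy $\mathcal E(\psi_i,\psi_j)=o(\Lambda)$ for $i\ne j$. Then $\bigcup B_i$ has rate $\Lambda$.

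*Proof.* (a) Take $\alpha=y\Lambda$ in (A.12). The test function $(1+y\psi)/(1+y)$ gives the upper bound $\{1+\varepsilon+o(1)\}\alpha/(1+y)$. Conversely,
$$1-\mathbb E\phi_\alpha=\operatorname{Cov}(w,\phi_\alpha)\le\|w\|_{-1}\mathcal E(\phi_\alpha)^{1/2}.$$
The minimum is therefore at least
$$\frac{\Lambda(1-\mathbb E\phi_\alpha)^2}{1+\varepsilon}+\alpha(\mathbb E\phi_\alpha)^2\ge\frac{\alpha}{(1+\varepsilon)(1+y)}.$$
Thus $\Lambda\tau_B$ converges to a unit exponential. By reversibility, the conditional probability in (a) has second moment $\mathbb P(\tau_B>2t)\to e^{-2x}$, so its variance vanishes.

(b) Take $\psi=\min(1,\sum\psi_i)$ and $w=\sum\Lambda_iw_i/\Lambda$. Only the bound on $\|w\|_{-1}$ needs proof. Put $K_i=\int_0^\infty P_t(w_i-1)dt$. Then $\mathcal E(K_i)=\|w_i\|_{-1}^2$ and $\mathcal E(K_i,\psi_i)=1-\mathbb E\psi_i$. Consequently,
$$\mathcal E(\Lambda_iK_i-\psi_i)\le\{2\varepsilon+o(1)\}\Lambda_i.$$
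The triangle inequality gives $\Lambda\|w\|_{-1}=\mathcal E(\sum\Lambda_iK_i)^{1/2}\le(1+C\sqrt\varepsilon)\sqrt\Lambda$. ∎

**Proposition A.8.** At an admissible level, $\{V>z\}$ has rate $\Lambda=\eta h^2\nu$. Moreover, uniformly in $x\in\mathbb R$ and $t>0$,
$$\mathbb P\Big\{\sup_{0\le s\le t}V(s)>z+x/h\Big\}\le C(t\Lambda+\nu)e^{-x}+(1+t)\epsilon_n,\tag{A.14}$$
where $\epsilon_n$ is negligible.

*Proof.* For (A.14), apply (A.13) to a linear ramp in $V$ between $z+(x-1)/h$ and $z+x/h$, and use Lemmas A.3 and A.6(b),(c).

Choose a smooth nondecreasing $\chi$ that vanishes on $(-\infty,-K]$, equals one on $[0,\infty)$, and has $\int\chi'(x)^2e^{-x}dx\le1+\varepsilon$. Approximations to $\min(1,e^x)$ will do. Put
$$\psi=\chi\{h(V-z)\}.\tag{A.15}$$
By Lemmas A.3 and A.6(c), $\nu^{-1}\mathbb P\{h(V-z)\in dx\}$ converges vaguely to $e^{-x}dx$. Lemma A.6(b) then gives $\mathcal E(\psi)\le(1+C\varepsilon)\Lambda$. Also $\mathbb E\psi=O(\nu)$.

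Take a smooth nonzero $\chi_0\ge0$ supported in $[2\varepsilon,3\varepsilon]$. Let $w_0$ be $\chi_0\{h(W-z)\}$ divided by its mean, which is of order $\nu$. Let $w$ be $w_0\mathbf 1(h|V-W|\le\varepsilon)$ divided by its mean. Then $w$ vanishes off $\{V>z\}$, and $\|w-w_0\|_2$ is negligible. It remains to show that $\|w_0\|_{-1}^2\le(1+C\varepsilon)/\Lambda$.

By Lemma A.5, $\operatorname{Cov}\{w_0(0),w_0(t)\}$ is within $p^{-c}$ of its value in a reference model. That model has $A=I$ for a small order, and is a normal pair with correlation $\rho(t)$ for a large order. Both covariances are at most $C\nu^{-2}e^{-t/2}$, so their integrals differ negligibly. We may therefore work in the reference model.

*Large orders.* Put $z'=z+3\varepsilon/h$. Divide the bivariate normal density by the product of its marginals, and bound the ratio on $[z,z']^2$. This shows that the covariance is at most
$$(1-\rho^2)^{-1/2}\exp\{z'^2\rho/(1+\rho)\}-1,\qquad\rho=\rho(t).$$
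By (A.5), there is $\delta>0$ such that $(1-\varepsilon)\eta t\le1-\rho(t)\le\varepsilon$ for $t\le\delta/b$. Since $\rho/(1+\rho)\le1/2-(1-\rho)/4$, this range contributes at most
$$(1+C\varepsilon)e^{z'^2/2}\int_0^\infty\frac{e^{-z'^2\eta t/4}}{\sqrt{2\eta t}}\,dt=\frac{1+C\varepsilon}{\eta z'\varphi(z')}\le\frac{1+C'\varepsilon}\Lambda.$$
For $t>\delta/b$ we have $\rho\le1-c_\varepsilon$, and the covariance is at most $C_\varepsilon\rho z^2e^{(1/2-c'_\varepsilon)z^2}$. By (A.5), this range contributes $o(1/\Lambda)$.

*Small orders.* Here $\Lambda\sim k\theta^2\nu\log p$. Put $y_0^2=2(1-\varepsilon)\log p$, and let $\Omega$ be the event that the $(k+1)$th largest $|U_j|$ exceeds $y_0$. By (A.10), $\|w_0\mathbf 1_{\Omega^c}\|_2$ is negligible. Since $w_0$ is a function of $\Xi$, it suffices to prove
$$|\mathbb E(\mathbf 1_\Omega\phi\mid\Xi=v)|\le(1+C\varepsilon)\{\mathcal E(\phi)/\Lambda\}^{1/2}\tag{A.16}$$
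for smooth centered $\phi$, uniformly in $v/\kappa\in[z,z+3\varepsilon/h]$.

Take $d$ and $G$ as in Lemma A.4. Let $\mathcal F$ be generated by the signs and absolute ranks of $U$, the spacings outside the block defining $G$, and the ratios $D_i/G$ inside it. Then $G$ is independent of $\mathcal F$, and $\Omega\in\mathcal F$. Given $\mathcal F$, regard $\phi$ as a function of $G$.

Increasing $G$ moves only $E_{[1]},\ldots,E_{[k]}$, each at speed at most $1/(k-d+1)$. The derivative of $x\mapsto H^{-1}(x^2)$ is $\varphi(x)/\bar\Phi(x)\ge x$. Therefore
$$\mathbb E\{\mathbf 1_\Omega(\partial_G\phi)^2\}\le\frac{k\,\mathbb E|\nabla\phi|^2}{(k-d+1)^2y_0^2}\le\frac{(1+C\varepsilon)\mathcal E(\phi)}{k\log p}.\tag{A.17}$$
The variables $G_v=v-\Xi+G$ and $w_v=\gamma_d(G_v)/f_\Xi(v)$ are $\mathcal F$-measurable, and
$$\mathbb E(\mathbf 1_\Omega\phi\mid\Xi=v)=\mathbb E\big[\mathbf 1_\Omega w_v\{\phi(G_v)-\mathbb E(\phi\mid\mathcal F)\}\big]+\mathbb E(\mathbf 1_\Omega w_v\phi).$$
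We have $f_\Xi(v)\ge(1-C\varepsilon)\theta\nu$. Lemma A.4 holds for every sequence of levels, hence uniformly in our range of $v$, and gives
$$\mathbb E\{w_v^2\mathcal R(G_v)\}=\frac{\mathbb E\{\gamma_d(G)\mathcal R(G)\mid\Xi=v\}}{f_\Xi(v)}\le\frac{1+C\varepsilon}{\theta^2\nu},\qquad\mathbb Ew_v^2=o\Big(\frac1{k\theta^2\nu}\Big).$$
By (A.8), (A.17) and Cauchy–Schwarz, the first term of the decomposition obeys (A.16). The function $\mathbf 1_\Omega w_v$ depends only on the coordinates exceeding $y_0$ in modulus. By Lemma A.1, the second term is thus $o(1)\{\mathcal E(\phi)/\Lambda\}^{1/2}$. ∎

**Lemma A.9.** Take separated orders $k<\tilde k$ and admissible levels with $\Lambda\asymp\tilde\Lambda$. Then the functions (A.15) satisfy $\mathcal E(\psi,\tilde\psi)=o(\Lambda)$.

*Proof.* We first show that, for all such levels,
$$\mathbb P(V>z,\tilde V>\tilde z)=o(\nu+\tilde\nu).\tag{A.18}$$
We may assume $\nu\asymp\tilde\nu$, since otherwise (A.18) is trivial along a subsequence. By Lemma A.6(a) and smoothing of indicators, we may pass to the reference models of Lemma A.5. This lowers the levels by $O(1/h)$ and $O(1/\tilde h)$, and we rename the lowered levels $z,\tilde z$.

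If $k$ is small and $\tilde k$ is large, Lemma A.5(c) gives the bound $O(\nu\tilde\nu)$.

If both are large, let $\rho_0=\operatorname{Corr}(Q,\tilde Q)$. The function $g$ vanishes on $\{\tilde u<Z^2\le u\}$, so (A.2) gives
$$2(1-\rho_0)\ge p(\tilde q-q)\tilde\sigma^{-2}\operatorname{Var}(Z^2\mid\tilde u<Z^2\le u)\ge c.$$
The conditional variance is bounded below by (A.1), because $\log(\tilde q/q)\ge c$. The normal probability is then at most $\exp\{-(z\wedge\tilde z)^2/(1+\rho_0)\}=o(\nu+\tilde\nu)$.

If both are small, take $A=I$. Here $\Lambda/\nu\asymp h^2\log p$, so $h\asymp\tilde h$. By Lemma A.3, the orders are both fixed or both divergent.

Condition on $\tilde G=D_1+\cdots+D_{\tilde k}$ and on the $D_i$ with $i>\tilde k$; these determine $\tilde W$. The first $\tilde k$ spacings are then uniform on a simplex. Hence $W$ has a log-concave conditional law with variance
$$\frac{\tilde G^2\sum_{i\le\tilde k}(\omega_i-\bar\omega)^2}{\kappa^2\tilde k(\tilde k+1)}\ge\frac{c\,\tilde G^2}{\tilde k^2},$$
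where $\bar\omega$ is the average of $\omega_1,\ldots,\omega_{\tilde k}$. The inequality holds because $k$ weights equal $1$ and, by separation, at least $ck$ of them are at most $1-c$. The conditional density of $W$ is therefore at most $C\tilde k/\tilde G$.

Given $\tilde W>\tilde z$, we have $h\tilde G/\tilde k\to\infty$ in probability. For fixed orders this is Lemma A.3. For divergent orders, $h\to\infty$ and the conditioning makes $\tilde G$ stochastically larger. Thus, for each $K$,
$$\mathbb P(W>z,\tilde W>\tilde z)\le\bar F(z+K/h)+o(\tilde\nu)\le e^{-K}\nu+o(\tilde\nu).$$
This proves (A.18).

Finally, suppose $\nu\le\tilde\nu$; the other case is symmetric. Let $B$ be the event $\{\psi>0,\tilde\psi>0\}$. Applying (A.18) at lowered levels gives $\mathbb P(B)=o(\tilde\nu)$. By Lemma A.6(b),
$$\mathcal E(\psi,\tilde\psi)^2\le C\mathcal E(\psi)\,\tilde h^2\,\mathbb E(|\nabla\tilde V|^2\mathbf 1_B)=o(\Lambda\tilde\Lambda).\qquad∎$$

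### A.5 From the Gaussian process to the data

Here *with high probability* means with probability $1-O\{(np)^{-K}\}$, for any fixed $K$ and suitable constants. Write
$$\widehat Y_j(r)=\frac{Y_j(r)}{\sqrt{1+e_j}},\qquad Y_j(r)=\sum_ic_iZ_{ij},\qquad e_j=\frac1{n-1}\sum_{i<n}\Big\{\frac{(Z_{i+1,j}-Z_{ij})^2}2-1\Big\}.$$
The $c_i$ take two values, with $\sum c_i^2=1$ and $|c_i|\le N_r^{-1/2}$. The $Z_{ij}$ are uniformly sub-exponential.

Apply Bernstein's inequality for squares of sub-exponential variables to the odd and even terms of $e_j$. With high probability,
$$\max_j|e_j|\le C(\sqrt{\ell/n}+\ell^2/n)\le\bar e:=C'\sqrt{\ell/n}.$$
We may therefore replace $e_j$ in $\widehat Y_j$ by its clipping $e_j^\circ$ to $[-\bar e,\bar e]$. Put
$$\mathfrak e_r=b^3\{N_r^{-1}+\ell(nN_r)^{-1/2}\}.$$

**Lemma A.10.** If $N_r\ge C_0b^3$ for a large constant $C_0$, then, for $y\ge0$ with $|y-u|\le2$,
$$\mathbb P\{\widehat Y_j(r)^2>y\}=\bar F_0(y)\{1+O(b^{3/2}N_r^{-1/2}+b\bar e)\},\qquad|\mathbb Eg\{\widehat Y_j(r)\}-\mathbb Eg(Z)|\le Cq\mathfrak e_r.$$

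*Proof.* Drop the indices $j,r$, and put $\vartheta=\sqrt b$. The first claim follows from (A.4) with $B=c\sqrt N$. So does
$$\mathbb P(||Y|-a|\le y)\le Cqb^{3/2}(y+N^{-1/2}),\qquad0\le y\le1/\vartheta.\tag{A.19}$$

*The true-scale mean.* Let $\mathsf M(s)=\mathbb Ee^{sY}$ and $s=\vartheta+it$. Note that $e^{\vartheta^2/2-\vartheta a}\le Cq\sqrt b$. Laplace inversion gives
$$\mathbb Eg(Y)=\frac1{2\pi}\int e^{-sa}\Big(\frac{2a}{s^2}+\frac2{s^3}\Big)\{\mathsf M(s)+\mathsf M(-s)\}\,dt.$$
For $|t|\le c\sqrt N$, we have $\log\mathsf M(s)=s^2/2+c_3s^3+O(|s|^4/N)$, with $|c_3|\le CN^{-1/2}$. The last two terms together are at most $C+t^2/4$ in modulus. With $\mathsf m(t)=e^{\vartheta^2/2-t^2/4}$, it follows that
$$|\mathsf M(s)+\mathsf M(-s)-2e^{s^2/2}|\le\frac{C|s|^6\mathsf m(t)}N,\qquad|\mathsf M(s)-\mathsf M(-s)|\le\frac{C|s|^3\mathsf m(t)}{\sqrt N}.\tag{A.20}$$
This range contributes at most $Cqb^3/N$ to $\mathbb Eg(Y)-\mathbb Eg(Z)$.

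For the other range, $\mathsf M(\pm s)/\mathsf M(\pm\vartheta)$ is a product of tilted characteristic functions. Pair equal factors and discard at most two. This bounds its modulus by a nonnegative characteristic function $\psi$, with $\psi(t)\le e^{-ct^2}$ for $|t|\le c\sqrt N$. Positivity of the Fejér kernel gives $\int_{t_1-y}^{t_1+y}\psi\le2\int_{-2y}^{2y}\psi$ for all $t_1$. Taking $y=c\sqrt N/2$ and summing over intervals yields $\int_{|t|>c\sqrt N}\psi(t)t^{-2}dt\le C/N$. The Gaussian integrand obeys the same bound. Hence $|\mathbb Eg(Y)-\mathbb Eg(Z)|\le Cqb^3/N$.

*Studentization.* Put $g_1(x)=x^2\mathbf 1(|x|>a)\le Cbe^{\vartheta(|x|-a)}$. Then $\mathbb Eg_1(Y+y)\le Cqb^{3/2}e^{\vartheta|y|}$, and
$$|g(\widehat Y)-g(Y)+e^\circ g_1(Y)|\le C\bar e^2g_1(Y)+Cb\bar e\,\mathbf 1(|Y^2-u|\le u\bar e).$$
By (A.19), the right side has mean at most $Cq\mathfrak e$. It remains to bound $\mathbb Ee^\circ g_1(Y)$.

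Put $w=C_1\sqrt{\ell/N}$ with $C_1$ large. If $w\vartheta>1$, the bound $\bar e\,\mathbb Eg_1(Y)\le Cq\mathfrak e$ suffices. Assume $w\vartheta\le1$. By (A.19) and the exponential bound on $g_1$,
$$\mathbb E|g_1(Y+y)-g_1(Y)|\le Cqb^{5/2}(|y|+N^{-1/2})e^{\vartheta|y|}\qquad(y\in\mathbb R).$$
At a cost of $Cq\mathfrak e$ we may therefore replace $Y$ by $Y+wZ$, with $Z$ independent, and then $e^\circ$ by $e$. With $\mathsf M_1(s)=\mathbb E\{e\exp(sY)\}$,
$$\mathbb E\{e\,g_1(Y+wZ)\}=\frac1{2\pi}\int\exp\Big(\frac{w^2s^2}2-sa\Big)\Big(\frac us+\frac{2a}{s^2}+\frac2{s^3}\Big)\{\mathsf M_1(s)+\mathsf M_1(-s)\}\,dt.$$
Each term of $e$ is centered and involves two rows. Expanding in those rows gives, for $|t|\le c\sqrt N$,
$$\mathsf M_1(s)=\mathsf M(s)\{c_1's+O(|s|^2/N)\},\qquad|c_1'|\le CN^{-1/2}.$$
By (A.20), $|\mathsf M_1(s)+\mathsf M_1(-s)|\le C|s|^4\mathsf m(t)/N$, which contributes at most $Cqb^3/N$. For $|t|>c\sqrt N$, use $|\mathsf M_1(\pm s)|\le C\mathsf M(\pm\vartheta)$. The factor $\exp(-w^2t^2/2)$ makes this contribution at most $Cqb^3/n$. ∎

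**Lemma A.11.** Put $s_r=\log\{r/(n-r)\}$. The data and $\zeta$ can be coupled so that, with high probability and for all $r$, we have $\max_j|U_j(s_r)|\le C\sqrt\ell$, $\max_j|\widehat Y_j(r)|\le C\ell$, and
$$\sup_{s_r\le s\le s_{r+1}}|V(s)-V(s_r)|\le C\ell N_r^{-1/2}\qquad(r\le n-2),\tag{A.21}$$
$$|\widehat V(r)-V(s_r)|\le C\sqrt k\,(\ell^{5/2}N_r^{-1/2}+\ell^4N_r^{-1}).\tag{A.22}$$
If Assumption 2.3(2) holds, $k\ge\ell^6$ and $N_r\ge C_0b^3$, then also
$$|\widehat V(r)-V(s_r)|\le C(\ell^{-1}+\ell^4N_r^{-1/2}+\sqrt k\,\mathfrak e_r).\tag{A.23}$$

*Proof.* By Komlós, Major and Tusnády (1976), each column of innovations can be coupled with a Brownian motion $B_l$ so that
$$\mathbb P\Big\{\max_{r\le n}\Big|\sum_{i\le r}\xi_{il}-B_l(r)\Big|>C\log n+x\Big\}\le Ce^{-cx}.$$
Do this independently over $l$. With $s=\log\{t/(1-t)\}$, set
$$\zeta_l(s)=\{B_l(nt)-tB_l(n)\}/\sqrt{nt(1-t)}.$$
This is the required Ornstein–Uhlenbeck process. The coupling errors are independent over $l$, centered, and sub-exponential with parameter $C\log n$. Bernstein's inequality and union bounds give the two maximal bounds, and
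$$\max_j|\widehat Y_j(r)-U_j(s_r)|\le C\ell^2N_r^{-1/2}.$$
Since $\sqrt{S_k}$ is a norm bounded by $\sqrt k\|\cdot\|_\infty$, (A.22) follows.

The map $\zeta\mapsto\sqrt{S_k(A\zeta)}$ is $\sqrt{C_R}$-Lipschitz. By Pisier's (1986) rotation argument, its increment over a time lag $t$ is sub-Gaussian with variance parameter $Ct$. As $s_{r+1}-s_r\le C/N_r$, chaining bounds its oscillation on $[s_r,s_{r+1}]$ by $C\sqrt{\ell/N_r}$. This gives (A.21).

For (A.23), delete the entries of $A$ with $|j-l|>C\ell$ and rescale the rows to unit length. With high probability, this changes every coordinate by at most $(np)^{-2}$. The pairs $(\widehat Y_j(r),U_j(s_r))$ are now $C\ell$-dependent in $j$.

Consider functions of these pairs that are bounded by $B$ and nonzero with probability at most $Cq$. By Bernstein's inequality on residue classes, their sum is within $CB\ell\sqrt k$ of its mean with high probability.

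Apply this first to the counts $\mathcal N(y)$. By Lemma A.10, (A.3) holds for both vectors with $\varrho=C(\ell/\sqrt k+b^{3/2}N_r^{-1/2}+b\bar e)\le1/4$. The linearization errors are thus at most $C(\ell^2+k\mathfrak e_r)$.

Apply it next to $g\{\widehat Y_j(r)\}-g\{U_j(s_r)\}$, clipped at $B=C\ell^3N_r^{-1/2}$. With high probability the clipping has no effect, and it changes each mean by at most $(np)^{-2}$. The means sum to $O(k\mathfrak e_r)$ by Lemma A.10. Dividing by $\sigma\asymp\sqrt k$ proves (A.23). ∎

### A.6 Proofs of the main results

**Proof of Theorems 2.1 and 3.1.** We first check the levels. At each fixed $z\ge1$, $\bar F(z)$ and $h(z)$ are bounded away from zero. This follows from the central limit theorem or the unbounded support of $D_1$, together with log-concavity. By Lemma A.2, the left side of (2.1) therefore tends to infinity at each fixed $z\ge1$. For fixed $n$, it vanishes as $z\to\infty$. Hence $z=z_n$ exists and diverges.

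Now $1/\nu=\eta\Delta h^2$ and $\Lambda\Delta=1$. Lemma A.3 shows that $z$ is admissible. It also gives $\mathsf L\le C\log(\eta T_n)$ for the standardized type, and $\mathsf L\le C\log\eta$ for the weighted types, where $\eta\to\infty$. The three effective lengths satisfy, respectively,
$$\Delta\to\infty,\qquad c(\log\log p)^{-1/2}\le\Delta\to0,\qquad\Delta\asymp(\log p)^{-1/2}.$$
Scans of different types thus have lengths of different orders.

*The Gaussian scans.* Define $M^G$ like $M$, but with $V(s)$ in place of $\widehat V(r)$ and $\cosh^{-2}(s/2)$ in place of $4v_r$. The supremum is over the real interval spanned by the scanned times $s_r$. The event $h(M^G-z)\le x$ says that $V(s)\le z+y(s)/h$ throughout this interval. For the standardized type, $y(s)=x$. For the weighted types,
$$y(s)=x+\{h(z+m_0)+x\}\sinh^2(s/2),$$
with $m_0=0$ for the centered type and $m_0=m/\sigma$ for the uncentered type. In the weighted cases, $y(\Delta t)\to x+\pi t^2$ locally uniformly, and eventually $y(\Delta t)\ge x+t^2$ for all $t$.

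Cover $K\Delta\le|s|\le\eta$ by intervals of length $\Delta$; their number is at most $\nu^{-C}$. By (A.14), a weighted scan crosses its boundary there with probability at most $C_x\sum_{j\ge K}e^{-j^2}+o(1)$, for integer $K$.

For $|s|>\eta$, the boundary is at least $\cosh^2(s/2)$. Apply (A.13) with $\psi=\min(1,V_+/y)$ on unit intervals. By Lemma A.6(b),(d), the crossing probability there is at most $C\eta e^{-2\eta}\to0$.

We may therefore restrict each weighted scan to $|s|\le K\Delta$. On this range, bound its function $y(\Delta t)$ above and below by fixed step functions of $t$.

Take all the scans together, and cut the time axis at all endpoints and jumps. This gives a bounded number of intervals. On one such interval $I$, the process must avoid finitely many sets $\{V_i>z_i+y_i/h_i\}$ with constant $y_i$. By Proposition A.8, they have rates $e^{-y_i}/\Delta_i$.

The ratios $|I|/\Delta_i$ are bounded, and we may assume that they converge. Sets with limit zero can be ignored, by Lemma A.7(a). The remaining sets have comparable lengths $\Delta_i$, so they belong to one type and have separated orders. By Lemmas A.9 and A.7, the probability of avoiding them throughout $I$, given the past, converges in $L^2$ to
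$$\exp\Big(-\sum_ie^{-y_i}\lim|I|/\Delta_i\Big).$$
Multiply over the intervals, refine the step functions, and let $K\to\infty$. Since $\int e^{-\pi t^2}dt=1$,
$$\mathbb P\{h_i(M_i^G-z_i)\le x_i\text{ for all }i\}\to\prod_i\exp(-e^{-x_i}).$$

*The data.* It remains to show that $h(M-M^G)\to0$ in probability for each scan, under the coupling of Lemma A.11. Always $h\le C\sqrt{\log\ell}$.

By (A.21), restricting $M^G$ to the times $s_r$ changes it by $O(\ell/\sqrt{\lambda_n})$ for the standardized type. For the weighted types, the change is $O(\ell/\sqrt n+\sqrt k\,\ell/n)$, because the weight varies by at most $4/n$ between splits. Both are $o(1/h)$.

Under Assumption 2.3(1), the right side of (A.22) is $O(\ell^{-1/2})$ on the trimmed range. After multiplication by $v_r$, it is $O(\ell^{-1/2})$ for all $r$. This settles that case. If Assumption 2.3(2) holds and $k<\ell^6$, then (1) holds as well. We may thus assume (2) and $k\ge\ell^6$.

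For a weighted scan and $N_r\ge C_0b^3$, the right side of (A.23) times $v_r$ is $O(1/\ell)$. For smaller $N_r$, use $h\le C\sqrt b$ and the maximal bounds of Lemma A.11:
$$hv_r|\widehat V(r)-V(s_r)|\le C\sqrt{kb^7}\,\ell^2/n\to0.$$

For the standardized scan, $h^2\le Cb\log T_n$, and every scanned split has $N_r\ge C_0b^3$. By (A.23), uniformly in these splits,
$$h|\widehat V(r)-V(s_r)|\le o(1)\big\{1+(\lambda_n\log T_n/N_r)^{1/2}\big\}.$$
This is $o(1)$ where $N_r\ge\lambda_n\log T_n$. The other splits lie in two end strips of length $O(\log\log T_n)$, where the error is $o(\sqrt{\log T_n})$. Since $\nu\le C/T_n$, (A.14) shows that $V$ exceeds $z-\sqrt{\log T_n}/h$ on these strips with probability at most
$$CT_n^{-1}(\log\log T_n)\exp\sqrt{\log T_n}+o(1)\to0.$$
With probability tending to one, neither maximum is attained in the strips. Hence $h(M-M^G)\to0$ in probability. ∎

**Proof of Proposition 2.2.** (a) The assumptions of YZF include Assumption 2.1 and two-sided eigenvalue bounds on $R$, which imply Assumption 2.2. Their growth conditions give
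$$\log T_n=o(\log p),\qquad p=o(\lambda_n^2),\qquad\lambda_n\ell^2=o(n),\qquad\ell^{36}=o(p).$$
Since $kb^7\le Cp$, the growth requirements in Assumption 2.3(2) hold for every $k$.

In their model, $A$ is $\Sigma^{1/2}$ with rows rescaled by bounded factors. The matrix $\Sigma$ has spectrum in $[c,K]$ and, by their mixing condition, exponentially decaying entries after relabeling. We use the argument of Combes and Thomas (1973). Put $B=I-\Sigma/K$, so that $\|B\|_{\rm op}\le1-c'$. Conjugation by $\operatorname{diag}(e^{tj})$ changes $B$ by $O(|t|)$ in operator norm. For small fixed $|t|$, the conjugate of $\Sigma^{1/2}=\sqrt K\sum_i\binom{1/2}i(-B)^i$ is therefore bounded. Using both signs of $t$ gives the required decay of $A$. Uniformity follows by applying Theorem 2.1 to a worst sequence of orders.

(b) By (A.1), $m=kb_p+2(\sum_i\omega_i-k\log p)+o(1)$. Lemmas A.2 and A.3 give
$$\sigma z_n=2\kappa z_n+o(1),\qquad h_n/\sigma\to1/2,\qquad\eta h_n^2\sim k\log p.$$
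For the uncentered type, $\Delta^2\sim4\pi/(k\log p)$. Substitute (A.6) into (2.1).

(c) Here $z_n=O(\sqrt{x_n})=o(k^{1/6})$ and $\operatorname{Var}\Xi=\kappa^2+O(1)$. By (A.4), $\bar F\sim\bar\Phi$ near $z_n$. Lemma A.3 then gives $h_n\sim z_n$, and (2.1) becomes $\eta T_nz_n\varphi(z_n)\to1$. Solving for $z_n$ gives the stated constants. ∎

**Proof of Corollary 3.2.** Since $h_nz_n\le C\log(\eta T_n)$, condition (3.1) gives $h_n(\widehat M-M)\to0$ in probability. By Lemma A.3 and (2.1),
$$T_n\widehat\eta\,f(\widehat M)^2/\bar F(\widehat M)=\exp\{-h_n(M-z_n)\}\{1+o_{\mathbb P}(1)\}.$$
Theorem 3.1 gives the independent uniform limits. A convex combination of independent standard Cauchy variables is standard Cauchy. If $k\le p^{1-\varepsilon}$, then $q^c\log(\eta T_n)\to0$, and the last claim follows from Lemma A.2. ∎

## References

Bovier, A., Eckhoff, M., Gayrard, V. and Klein, M. (2004). Metastability in reversible diffusion processes I. *J. Eur. Math. Soc.* 6, 399–424.

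Chan, J., Horváth, L. and Hušková, M. (2013). Darling–Erdős limit results for change-point detection in panel data. *J. Statist. Plann. Inference* 143, 955–970.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 251–270.

Csörgő, S., Haeusler, E. and Mason, D. M. (1991). The asymptotic distribution of extreme sums. *Ann. Probab.* 19, 783–811.

Darling, D. A. and Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* 23, 143–155.

Dębicki, K., Hashorva, E., Ji, L. and Ling, C. (2015). Extremes of order statistics of stationary processes. *TEST* 24, 229–248.

Enikeeva, F. and Harchaoui, Z. (2019). High-dimensional change-point detection under sparse alternatives. *Ann. Statist.* 47, 2051–2079.

Fukushima, M., Oshima, Y. and Takeda, M. (2011). *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed. De Gruyter.

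Jirak, M. (2015). Uniform change point tests in high dimension. *Ann. Statist.* 43, 2451–2483.

Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* 34, 33–58.

Liu, B., Zhou, C., Zhang, X. and Liu, Y. (2020). A unified data-adaptive framework for high dimensional change point detection. *J. R. Stat. Soc. B* 82, 933–963.

Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* 49, 1081–1112.

Liu, Y. and Xie, J. (2020). Cauchy combination test. *J. Amer. Statist. Assoc.* 115, 393–402.

Ma, H., Feng, L. and Wang, Z. (2024). Adaptive L-statistics for high dimensional test problem. arXiv:2410.14308.

Nourdin, I., Peccati, G. and Reinert, G. (2009). Second order Poincaré inequalities and CLTs on Wiener space. *J. Funct. Anal.* 257, 593–609.

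Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 167–241.

Rényi, A. (1953). On the theory of order statistics. *Acta Math. Acad. Sci. Hungar.* 4, 191–231.

Saulis, L. and Statulevičius, V. A. (1991). *Limit Theorems for Large Deviations*. Kluwer.

Siegmund, D., Yakir, B. and Zhang, N. R. (2011). Detecting simultaneous variant intervals in aligned sequences. *Ann. Appl. Stat.* 5, 645–668.

Talagrand, M. (1994). On Russo's approximate zero-one law. *Ann. Probab.* 22, 1576–1587.

Wang, G. and Feng, L. (2023). Computationally efficient and data-adaptive changepoint inference in high dimension. *J. R. Stat. Soc. B* 85, 936–958.

Wang, X., Zhou, L., Liu, J. and Feng, L. (2026). High-dimensional change point analysis for temporally dependent data. arXiv:2607.20828.

Yan, G., Zhuang, D. and Feng, L. (2026). Analytically calibrated upper $L$-statistics for high-dimensional mean change-point testing. arXiv:2611.04364.
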